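# The Complexity of Quantifying Individual Risk beyond Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary outcomes, Wu, Ding, Geng and Liu obtained closed-form sharp bounds on the fraction negatively affected (FNA) from a range for the Pearson correlation between the potential outcomes. They left general continuous outcomes open. We show that there is a limit to any such extension. For an outcome with $K$ values and fixed marginals, the sharp upper bound on FNA is piecewise linear in the lower limit for the correlation. It has at most two pieces when $K=2$. For large $K$, we prove that the worst-case number of pieces lies between $2^{cK/(\log K)^3}$ and $2^{8K}$. The lower bound holds with positive correlations and a stochastically beneficial treatment, and it excludes formulas of polynomial size built from arithmetic operations, minima and maxima. For continuous outcomes, we construct histograms with at most $K$ bins for which any algebraic equation for the sharp bound has degree at least $2^{cK/(\log K)^3}$. For equally spaced scores, formulas with boundedly nested minima and maxima need superpolynomial size. Finally, averaging the sharp bound over one covariate, to a requested number of bits, is #P-hard. These results concern exact bounds in the worst case and do not preclude numerical approximation.

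**Keywords:** Formula Complexity; Fraction Negatively Affected; Optimal Transport; Partial Identification; Sensitivity Analysis

## 1. Introduction

A treatment can improve every quantile of an outcome and still harm some of its recipients. The fraction negatively affected (FNA) measures this risk (Kallus, 2022). It depends on how the two potential outcomes are coupled, so even a randomized trial generally only bounds it. Without further assumptions, the sharp bounds have short expressions for continuous outcomes (Makarov, 1982; Fan and Park, 2010) and for ordinal outcomes (Lu et al., 2018), but they tend to be wide.

Wu et al. (2024) narrowed the bounds by restricting the Pearson correlation between the potential outcomes. For a binary outcome, FNA is linear in this correlation. The resulting formula underlies both their sensitivity analysis and their estimators. In their discussion, they pose the derivation of the sharp bounds for general continuous outcomes as an open problem.

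Several results bear on this problem. Kaas et al. (2009) studied bounds on the quantiles of a sum given the marginals and a measure of association. Nutz and Wang (2022) explicitly described the least correlated coupling under which nobody is harmed. Mandel and Rodan (2026) gave explicit bounds for ordinal outcomes under a tail dependence condition. Since the extremes of FNA and the extremes of the correlation are each explicit, one might expect their trade-off to be explicit too.

This article shows that the trade-off can be almost exponentially complicated. First, we determine the logarithm of the largest number of linear pieces of the sharp bound for a $K$-valued outcome, up to a factor $O\{(\log K)^3\}$. Second, we derive lower bounds on exact descriptions of the bound. They cover arithmetic formulas with minima and maxima for discrete outcomes, algebraic equations for continuous outcomes, and boundedly nested formulas for equally spaced scores. Third, we prove that high-precision computation of the sharp bound on the marginal FNA is #P-hard when the correlation limit depends on a covariate.

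The closest result we know in causal inference is due to Boushehrian et al. (2026). They showed that sharp instrumental variable bounds need exponentially many terms when written as one maximum or minimum of linear functions of the observed probabilities. Such a count does not by itself exclude a short formula: a sum of $K$ positive parts also has $2^K$ terms in that form. Our pieces arise along a single sensitivity parameter with the data held fixed, which allows us to exclude nested formulas.

Exponentially many pieces are classical for minimum-cost flow on general networks (Zadeh, 1973), and we draw on the doubling and counting constructions of Disser and Skutella (2019). In our problem, however, both the objective and the constraint are prescribed, and only two distributions on the line can be chosen. The main steps are to show that such distributions can encode any network drawn in a grid, and to construct networks that use the area of the grid almost optimally.

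Section 2 sets up the problem. Section 3 treats FNA given covariates, Section 4 treats the marginal FNA, and Section 5 discusses the scope of the results. The proofs are in the Supplementary Material.

## 2. Setup

### 2.1. Notation

Let $X$ denote covariates, $A$ a binary treatment, and $(Y^0,Y^1)$ real-valued potential outcomes, with larger values preferred. The letters $c$ and $C$ denote positive absolute constants that may differ between statements.

**Assumption 1.** $(Y^0,Y^1)$ is independent of $A$ given $X$, and $\mathbb P(A=1\mid X)$ is bounded away from 0 and 1.

Assumption 1 identifies the distribution functions $F_0$ and $F_1$ of the potential outcomes given $X=x$, and places no restriction on their coupling. We take their standard deviations $\sigma_0$ and $\sigma_1$ to be positive and finite.

### 2.2. Causal Estimands

Define
$$\mathrm{FNA}(x)=\mathbb P(Y^1<Y^0\mid X=x),\qquad \rho(x)=\mathrm{Corr}(Y^0,Y^1\mid X=x),$$
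and $\mathrm{FNA}=\mathbb E\{\mathrm{FNA}(X)\}$.

**Assumption 2.** $\rho(x)\ge\rho_l(x)$ for a specified function $\rho_l$.

This is the assumption of Wu et al. (2024) with the upper limit set to 1, so any solution of their problem must cover it. Until Section 4 we fix $x$ and omit the conditioning. The sharp upper bound at $\rho_l(x)=r$ is
$$U(r)=\sup\{\mathbb P(Y^1<Y^0): Y^0\sim F_0,\ Y^1\sim F_1,\ \mathrm{Corr}(Y^0,Y^1)\ge r\}.$$
It is defined for $-1\le r\le\rho_{\max}$, where $\rho_{\max}$ is the largest attainable correlation. We call $U$ the *sensitivity curve*. If the outcome takes values $y_0<\dots<y_{K-1}$, then $U(r)$ is the value of a linear program, and $U$ is nonincreasing, concave and piecewise linear.

### 2.3. Known Closed Forms

Without a correlation restriction, Lu et al. (2018) give
$$U(-1)=\min_k\{\mathbb P(Y^0>y_k)+\mathbb P(Y^1<y_k)\}.\tag{1}$$
With the restriction, the binary case is equally simple.

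**Lemma 1 (Wu et al., 2024, Theorem 1).** For outcomes in $\{0,1\}$ with means $\mu_0$ and $\mu_1$,
$$U(r)=\min\{\mu_0(1-\mu_1)-r\sigma_0\sigma_1,\ \mu_0,\ 1-\mu_1\}.$$

This curve has at most two pieces. A third outcome value already allows more.

**Example 1.** Let both marginals be uniform on $\{0,1,2\}$. Every coupling is a mixture of the six permutations. Their pairs $(\rho,\mathrm{FNA})$ take the values $(1,0)$, $(1/2,1/3)$, $(-1/2,2/3)$, $(-1/2,1/3)$ and $(-1,1/3)$. Hence
$$U(r)=\min\{2/3,\ 1/2-r/3,\ 2(1-r)/3\}.$$

## 3. The Complexity of the Sharp Bound on FNA(x)

### 3.1. Sensitivity Curves Encode Networks

A *network* is a finite connected simple graph with two distinct terminals, a source $a$ and a sink $b$. Each ordered pair of adjacent nodes has a length $\ell(u,v)\ge0$, and each node has a real cost $\gamma_v$. The feasible set and the *value function* are
$$\mathcal Z=\{z: z_a=0,\ z_v-z_u\le\ell(u,v)\text{ for all adjacent }u,v\},$$
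$$g(t)=\min\Big\{\sum_v\gamma_vz_v: z\in\mathcal Z,\ z_b=t\Big\}.$$
The function $g$ is convex and piecewise linear on a compact interval, its domain, and equals $+\infty$ elsewhere.

A network *fits* in the $w\times h$ grid, with $w$ columns and $h$ rows, if the grid points can be partitioned into connected regions, one for each node, such that adjacent nodes have adjacent regions. We also require the bottom row to lie in the region of $a$ and the top row in that of $b$. Regions of nonadjacent nodes may touch.

**Theorem 1 (Representation).** Suppose that a network fits in the $w\times h$ grid and that its value function $g$ has a domain $I$ of positive length. Let $K=4h(2w+1)$ and $0<\delta\le1/2$. There exist marginals on values $y_0<\dots<y_{K-1}$, constants $p_0,r_0$, and positive constants $\kappa_1,\kappa_2,Z$ with the following properties.

(a) The values satisfy $|y_k-k|\le\delta$. The outcome $Y^0$ takes only even-indexed values, $Y^1$ takes only odd-indexed values, and $F_1\le F_0$.

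(b) The function $r(t)=r_0-\kappa_1t-\kappa_2g(t)$ is positive and strictly decreasing on $I$. For $t\in I$, it is the largest correlation of a coupling with $\mathrm{FNA}=p_0+t/Z$, and
$$U\{r(t)\}=p_0+t/Z.$$

(c) Given a rational network, its layout and $\delta=1/2$, the marginals and the numbers $p_0$, $Z$, $\sigma_0\sigma_1r_0$, $\sigma_0\sigma_1\kappa_1$ and $\sigma_0\sigma_1\kappa_2$ are rational and computable in polynomial time.

Thus an invertible affine image of the graph of $g$ is part of a sensitivity curve. The proof starts from an integer version of Cantelli's inequality. Its equality cases allow only three values of the individual treatment effect, and these couplings are described by difference constraints on a triangular lattice. The marginal probabilities set the constraints, and a small perturbation of the outcome values sets the costs.

To apply Theorem 1, we need a complicated value function from a small grid. Let $q_m$ be the piecewise linear interpolant of $t^2$ at $t=0,1,\dots,m$, with $q_m=+\infty$ outside $[0,m]$.

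**Proposition 1.** For every $\Gamma\ge10^6$, some network fits in a grid with at most $\Gamma$ points and has value function $q_m$, where
$$\log_2m\ge10^{-7}\,\Gamma/(\log_{10}\Gamma)^3.$$

The classical construction doubles the number of pieces by surrounding a network with four new edges. After $n$ steps its layout has area of order $n^2$, which yields only $2^{c\sqrt\Gamma}$ pieces. We replace the four edges by networks that already have many pieces, and show that the numbers of pieces multiply.

### 3.2. Outcomes with K Values

Let $N(K)$ be the largest number of linear pieces of $U$ over all marginals supported on a common set of $K$ real values.

**Theorem 2 (Number of Pieces).** For all sufficiently large $K$,
$$2^{cK/(\log K)^3}\le N(K)\le2^{8K}.$$
For every $\delta>0$, the lower bound holds even if we require $F_1\le F_0$ and $|y_k-k|\le\delta$, and count only pieces in $r>0$.

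Three features of the examples deserve mention. First, along the counted pieces the bound is attained at correlation exactly $r$, so knowing the correlation exactly does not simplify them. Second, the outcomes are never tied, so exchanging the arms gives a sharp *lower* bound $1-U$ with the same number of pieces. Third, the count survives small perturbations, including those that make all probabilities positive. Indeed, each kink is witnessed by a strict concavity inequality at three nearby points, and $U(r)$ is continuous in the values and probabilities for $r<\rho_{\max}$.

A *formula* is a tree whose leaves are variables or real constants. Its gates are the binary operations $+,-,\times,\div$, and minima or maxima of any number of arguments. It has *size* $S$ if it has $S$ nodes. It has *nesting* at most $D$, where $D\ge1$, if each root-to-leaf path contains at most $D$ minima or maxima. A formula for a function must equal it, without division by zero, throughout the domain. Both (1) and Lemma 1 give formulas of polynomial size and nesting 1.

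**Corollary 1.** For all sufficiently large $K$, there are marginals on $K$ values, with $F_1\le F_0$, for which every formula for $r\mapsto U(r)$ has size
$$S\ge2^{c\sqrt{K/(\log K)^3}}.$$
If the nesting is at most $D$, then also $S\ge2^{cK/\{D(\log K)^3\}}$.

The constants in the formula may depend on the marginals in any way. Standard deviations, quantiles and all other functionals of the marginals are therefore available at no cost.

### 3.3. Continuous Outcomes

For continuous outcomes the curve need not be piecewise linear, so we measure its algebraic degree. A *histogram with at most $K$ bins* is a mixture of uniform distributions on at most $K$ disjoint intervals.

**Theorem 3 (Continuous Outcomes).** For all sufficiently large $K$, there are histograms with at most $K$ bins, satisfying $F_1\le F_0$, with the following property. Every nonzero polynomial $P$ such that $P\{r,U(r)\}=0$ for $0<r\le\rho_{\max}$ has degree at least $2^{cK/(\log K)^3}$.

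Theorem 3 also covers solutions by cases. If the range of $r$ is split into finitely many intervals with an algebraic equation for $U$ on each, the product of the equations holds everywhere. Their degrees must then sum to at least $2^{cK/(\log K)^3}$.

### 3.4. Equally Spaced Scores

The examples in Theorem 2 use values close to, but not equal to, $0,\dots,K-1$. Some perturbation is necessary for that theorem. With exactly equal spacing, a weaker obstruction appears in the dependence on the marginal probabilities.

For probability vectors $p^0,p^1$ on $\{0,\dots,K-1\}$, let $V_K(p^0,p^1,\theta)$ be the largest FNA subject to $\mathbb E(Y^0Y^1)\ge\theta$, wherever this is feasible. Then $U(r)$ is obtained by setting $\theta=\mathbb E(Y^0)\mathbb E(Y^1)+r\sigma_0\sigma_1$.

**Theorem 4 (Equal Spacing).** Suppose that the outcome values are $0,\dots,K-1$.

(a) For fixed marginals, $U$ has at most $K^4+1$ pieces.

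(b) For all sufficiently large $K$, every formula for $V_K$ in the variables $(p^0,p^1,\theta)$ with nesting at most $D$ has size at least $K^{c(\log K)/D}$.

In particular, sums, minima and maxima of polynomially many rational expressions of polynomial size, nested a fixed number of times, cannot extend Lemma 1 to ordinal scores.

## 4. The Complexity of the Sharp Bound on FNA

Corollary 1 concerns a particular class of formulas. Richer operations can compress a curve with many pieces; for example, $q_m$ has a short expression using the floor function. Our last result does not depend on a choice of operations.

Let $X$ be uniform on $[0,1]$, let the conditional marginals be free of $x$, and let $\rho_l(x)=r_1+(r_2-r_1)x$, where $0<r_1<r_2\le\rho_{\max}$. For finitely supported marginals, the sharp upper bound on the marginal FNA under Assumptions 1 and 2 is
$$U_{\mathrm{FNA}}=\mathbb E[U\{\rho_l(X)\}]=\frac1{r_2-r_1}\int_{r_1}^{r_2}U(r)\,dr.\tag{2}$$
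It is attained by interpolating linearly between optimal couplings at the endpoints of each piece.

**Theorem 5 (Marginal FNA).** The following task is #P-hard under polynomial-time Turing reductions: given finitely supported rational marginals, rational $r_1,r_2$ as above, and an integer $L$ in unary, compute (2) to within $2^{-L}$. This remains true when $F_1\le F_0$.

Consequently, unless $\mathrm P=\mathrm{NP}$, no general expression for (2) can be evaluated in time polynomial in the input length and the number of requested bits. For binary outcomes, or without the correlation restriction, the same task takes polynomial time by Lemma 1 or (1).

## 5. Discussion

Binary outcomes have a short sharp bound with a correlation restriction, and $K$-valued outcomes have one without it. Our results show that, in the senses made precise above, these two formulas have no short common generalization.

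The obstruction concerns exact descriptions. For discrete outcomes, each value $U(r)$ comes from a linear program with $K^2$ variables. Because $U$ is monotone, $n$ such programs approximate (2) to within $1/n$. The pieces in our examples may occupy a short interval and have nearly equal slopes. Our constants are also too weak to say anything about small $K$, and particular families of marginals may have simple bounds. For general outcomes, the results support defining and estimating the bound through its optimization problem.

Two questions remain open. We do not know whether the factor $(\log K)^3$ can be removed from Theorem 2, or whether equally spaced scores require superpolynomial formulas when the nesting is unrestricted.

## References

Boushehrian, A., Badri, M. R., Akbari, S. and Kiyavash, N. (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

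Disser, Y. and Skutella, M. (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15. arXiv:1311.5935.

Dyer, M. E. and Frieze, A. M. (1988). On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17, 967–974.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 931–951.

Gajjar, K. and Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. *Proceedings of FOCS*. arXiv:1811.05115.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Kaas, R., Laeven, R. J. A. and Nelsen, R. B. (2009). Worst VaR scenarios with given marginals and measures of association. *Insurance: Mathematics and Economics*, 44, 146–158.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *Advances in Neural Information Processing Systems*, 35.

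Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *Journal of Educational and Behavioral Statistics*, 43, 540–567.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26, 803–806.

Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

Nutz, M. and Wang, R. (2022). The directional optimal transport. *Annals of Applied Probability*, 32. arXiv:2002.08717.

Tamassia, R. and Tollis, I. G. (1986). A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1, 321–341.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.

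Wu, P., Ding, P., Geng, Z. and Liu, Y. (2024). Quantifying individual risk for binary outcomes. arXiv:2402.10537.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5, 255–266.

---

# Supplementary Material

## S1. Additional Results

### S1.1. The Bridge Construction

By changing lengths and costs, we can replace a value function $g(t)$ by $\alpha g(\beta t)+\gamma t$, for any $\alpha,\beta>0$ and real $\gamma$, without changing the graph. A single edge with $\ell(a,b)=1$, $\ell(b,a)=0$ and $\gamma_b=1$ has value function $q_1$.

When a network is used as a component of a larger one, we measure its variables relative to its own source. Minimizing over its internal variables then leaves its value function, evaluated at the difference between its terminals.

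The *bridge* of two networks, called the arm and the center, has main nodes $a,b,u,v$. Four copies of the arm run from $a$ to $u$, from $u$ to $b$, from $a$ to $v$, and from $v$ to $b$. The center runs from $u$ to $v$.

**Lemma S1.** Suppose that the arm has value function $q_m$. Suppose that the value function $f$ of the center has domain $[0,1]$ and is nonincreasing and 2-Lipschitz there. Then the value function of the bridge has domain $[0,2m]$ and equals
$$4q_m(t/2)+f(\xi)=t^2+2\xi-\xi^2+f(\xi),\qquad \xi=\operatorname{dist}(t,2\mathbb Z).\tag{S1}$$
In particular, an arm with value function $q_m$ and a center with value function $q_{m'}$ yield $q_{2mm'}$ after changes of lengths and costs.

*Proof.* The arms force $t\in[0,2m]$. Write $z_u=t/2-s_1$ and $z_v=t/2+s_2$, and put $\psi(s)=q_m(t/2+s)+q_m(t/2-s)$. We must minimize
$$\psi(s_1)+\psi(s_2)+f(s_1+s_2).$$
The function $\psi$ is even and convex. It is constant for $|s|\le\xi/2$, because $\xi/2$ is the distance from $t/2$ to the nearest integer. Consecutive slopes of $q_m$ differ by 2, so
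$$\psi(s)\ge2q_m(t/2)+2(|s|-\xi/2)_+.$$
The assumptions on $f$ give
$$f(s_1+s_2)\ge f(\xi)-2(s_1+s_2-\xi)_+\ge f(\xi)-2\sum_{i=1}^2(|s_i|-\xi/2)_+.$$
Adding these inequalities gives the lower bound $4q_m(t/2)+f(\xi)$, which is attained at $s_1=s_2=\xi/2$.

On its domain, $q_m(t)=t^2+\omega(t)$, where $\omega$ is the even 1-periodic function equal to $t(1-t)$ on $[0,1]$. This gives the second expression in (S1).

For the last claim, take $f(\xi)=q_{m'}(m'\xi)/m'^2-2\xi$, whose slopes lie in $(-2,0)$. Since $\omega(m'\xi)=\omega(m't)$, expression (S1) becomes
$$t^2+\omega(m't)/m'^2=q_{2mm'}(m't)/m'^2.\qquad\square$$

The case $m=1$ is the analogue, for difference constraints, of the doubling step of Disser and Skutella (2019). Repeated folding also underlies the approximation of $t^2$ by Yarotsky (2017). Proposition 1 needs the case of large $m$.

### S1.2. Layouts

A network that fits in a grid also fits in any larger grid, by duplicating rows and columns.

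**Lemma S2.**

(a) A network that fits in $w\times h$ also fits in $h\times(w+2)$.

(b) If the arm fits in $w\times h$ and the center fits in $w'\times h'$ with $h'\ge2h$, then the bridge fits in $(w'+2w+2)\times(h'+2)$.

*Proof.* (a) Add a column on the left to the source region and a column on the right to the sink region. Then transpose the grid.

(b) Draw the center with $u$ on its bottom row and $v$ on its top row. To its left, stack the two arms incident to $a$, with total height $h'$. Reflect them as needed so that $u$ occupies the bottom row, $v$ the top row, and $a$ the two rows where the arms meet. Do the same on the right with the arms incident to $b$.

Next add a leftmost column to the region of $a$ and a rightmost column to that of $b$. Finally, add a full bottom row to $a$ and a full top row to $b$. All regions are connected, and all required adjacencies are retained. $\square$

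### S1.3. The Number of Pieces of a Formula

The next argument is in the style of Goldberg and Jerrum (1995). It uses the following case of the theorem of Warren (1968): $k\ge2$ polynomials of degree at most $d$ in two variables take at most $(2edk)^2$ sign vectors with no zero entry.

**Lemma S3.** Consider a formula of size $S\ge2$ and nesting at most $D$, whose leaves are affine functions of at most two real variables. If it agrees with $n$ distinct affine functions on nonempty open sets, then
$$\log n\le C\min(D,\log S)\log S.$$

*Proof.* A *selection* chooses one argument at each minimum or maximum. Under a selection, each node becomes a quotient of polynomials of degree at most $S$. Two quotients $P/Q$ and $P'/Q'$ are compared by the sign of $(PQ'-P'Q)QQ'$, which has degree at most $4S$.

There are finitely many such comparison polynomials. Discard the zero sets of those that are not identically zero, which leaves a dense open set. At each remaining point where the formula is defined, evaluation determines a selection, with ties resolved in favor of the first argument. Each of the $n$ affine functions equals the root quotient of one of these selections, so it suffices to count the selections.

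Reveal the selection in $D$ rounds, starting with the innermost gates. Given the earlier rounds, the current round compares at most $S$ fixed quotients. By Warren's theorem it has at most $S^C$ outcomes. Hence $n\le S^{CD}$.

For the other bound, join each gate to a child with the largest subtree. This partitions the tree into paths, and any root-to-leaf path meets at most $1+\log_2S$ of them. Group the paths by the number of other paths between them and the root, and reveal the groups in decreasing order of this number.

Suppose that all subtrees hanging from a path have been resolved. The quotient at a node of the path is then determined by the nearest gate at or below it on the path that selects an off-path argument, together with that argument, or by the absence of such a gate. This leaves at most $S$ possibilities for each node. Each round therefore compares at most $S^2$ fixed quotients and has at most $S^C$ outcomes. Hence $n\le S^{C\log S}$. $\square$

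## S2. Proofs

### S2.1. Proof of Theorem 1

Put $M=2w+1$ and $J=2hM$, so that $K=2J$. We use nonnegative tables $\pi=(\pi_{kj})$ with rows $0\le k<J$ and columns $1\le j\le J$, extended by zero to $\mathbb Z^2$. Row $k$ and column $j$ represent the outcomes
$$Y^0=2k,\qquad Y^1=2j-1+\epsilon\eta_j,$$
where $\epsilon$ and $\eta$ will be chosen with $|\epsilon\eta_j|\le\delta$. A cell is harmed exactly when $j\le k$.

**Step 1: The marginal probabilities.** Extend the layout to $\{1,\dots,w\}\times\mathbb Z$, assigning the new lower rows to $a$ and the new upper rows to $b$. Associate the grid point $(\alpha,\beta)$ with the block of integers
$$\{i,\ i+1,\ i+M,\ i+M+1\},\qquad i=2\alpha-1+(2\beta-2)M.$$
The blocks partition the integers not divisible by $M$. For an integer $i$ in a block, let $\nu(i)$ be the node whose region contains the corresponding grid point. For a multiple $i$ of $M$, put $\nu(i)=\nu(i+1)$. Then $\nu(i)=a$ for $i<2M$, and $\nu(i)=b$ for $i\ge(2h-2)M$.

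Extend the lengths by setting $\ell(u,u)=0$ and, for distinct nonadjacent nodes, setting $\ell(u,v)$ equal to the sum of all original lengths. Since the graph is connected, every $z\in\mathcal Z$ satisfies $z_v-z_u\le\ell(u,v)$ for all $u,v$.

To each cell on the three diagonals $j-k\in\{0,M,M+1\}$, attach an arc between integers:

| Cell | Arc |
|---|---|
| $(k,k)$ | $k\to k-1$ |
| $(k,k+M)$ | $k-1\to k+M$ |
| $(k,k+M+1)$ | $k+M\to k$ |

Every step of size $-1$, $M+1$ or $-M$ is the arc of exactly one cell. Give the cell with arc $i\to i'$ the mass $\ell\{\nu(i),\nu(i')\}$, and give all other cells mass zero. The labels $\nu(i)$ and $\nu(i')$ can differ only in rows $M\le k\le(2h-2)M$, so all mass lies within the table. Let $W$ be its total.

Call the cells $(k,k+M+1)$ with $k=0,M,\dots,(2h-2)M$ *spare*. Add the extra mass $B=K^3W$ to each spare cell. Denote the resulting table by $\pi^*$ and its total mass by $Z$. The marginals are those of $\pi^*/Z$.

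Let $\Pi$ be the polytope of nonnegative tables with the same row and column sums as $\pi^*$. Let $\Pi_0$ be the face supported on the three diagonals. Steps 2 and 3 will hold for arbitrary nonnegative extra masses on the spare cells.

**Step 2: The face $\Pi_0$.** For a sequence $H=(H_i)_{i\in\mathbb Z}$, let $\partial H$ have entry $H_i-H_{i'}$ in the cell with arc $i\to i'$, and zero off the three diagonals. The three arcs of any row form a directed triangle, as do the three arcs of any column. Thus $\partial H$ has zero row and column sums.

Given $z\in\mathcal Z$, put $H_i=z_{\nu(i)}$ and $\pi^z=\pi^*+\partial H$. The extended length inequalities show that $\pi^z\in\Pi_0$. More precisely, $\pi^z$ is the sum of the extra masses and a nonnegative table of total mass $W$. Since $I$ has positive length, not all these tables coincide, and so $W>0$.

Conversely, let $\pi\in\Pi_0$ and $\Delta=\pi-\pi^*$, and put $H_k=\sum_{i\le k}\Delta_{ii}$. The sum of $\Delta$ over rows up to $k$ is zero, as is its sum over columns up to $k+M$. Subtracting the two sums gives
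$$\Delta_{k,k+M+1}=H_{k+M}-H_k.$$
The sum over row $k$ then gives $\Delta_{k,k+M}=H_{k-1}-H_{k+M}$. Hence $\Delta=\partial H$. Nonnegativity of $\pi$ implies
$$H_{i'}-H_i\le\ell\{\nu(i),\nu(i')\}\tag{S2}$$
for each arc $i\to i'$ whose endpoints lie in blocks, because the arcs of the spare cells join multiples of $M$.

The block starting at $i$ is covered by the two directed cycles
$$i\to i+M+1\to i+M\to i,\qquad i\to i+M+1\to i+1\to i.$$
By (S2), $H$ is constant on the block. The block is joined to its right neighbor by the arcs $i+1\to i+M+2$ and $i+2\to i+1$. It is joined to its upper neighbor by $i+M\to i+2M+1$ and $i+2M\to i+M$.

Adjacent blocks are therefore joined in both directions. It follows from (S2) that $H$ has a constant value $z_v$ on the blocks of each region $v$, and that $z_v-z_u\le\ell(u,v)$ for adjacent nodes. Since $H_k=0$ for $k\le0$, we have $z_a=0$, and so $z\in\mathcal Z$.

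For any $\pi\in\Pi$, define the change in harmed mass by
$$\Phi(\pi)=\sum_{j\le k}(\pi_{kj}-\pi^*_{kj}).$$
For $\pi\in\Pi_0$, letting $k\to\infty$ in $H_k$ gives $\Phi(\pi)=z_b$. We have thus mapped $\Pi_0$ onto $\mathcal Z$, with $\pi^z$ mapped to $z$.

**Step 3: The outcome values.** For $\pi\in\Pi$, with $\Delta=\pi-\pi^*$, define
$$\Psi(\pi)=\sum_{k,j}\Delta_{kj}\,2k(2j-1+\epsilon\eta_j),\qquad G(\pi)=2\sum_{k,j}\Delta_{kj}\,k\eta_j.$$
The correlation of $\pi/Z$ is $r_0+\Psi(\pi)/(Z\sigma_0\sigma_1)$, where $r_0$ is the correlation of $\pi^*/Z$.

For integers $d$, put
$$\chi(d)=(d-M)(d-M-1)-M(M+1)\mathbb I(d\le0).$$
For $d\le0$ this equals $d^2-(2M+1)d$. Thus $\chi$ is a nonnegative integer and vanishes exactly at $0$, $M$ and $M+1$. Consequently $R(\pi)=\sum_{k,j}\pi_{kj}\chi(j-k)$ is nonnegative on $\Pi$ and vanishes exactly on $\Pi_0$.

The product $(j-k-M)(j-k-M-1)$ equals $-2kj$ plus terms that each depend on only one index. Such terms sum to zero against $\Delta$. With $\lambda=2M(M+1)$, it follows that
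$$\Psi(\pi)+\lambda\Phi(\pi)=-2R(\pi)+\epsilon G(\pi),\qquad\pi\in\Pi.\tag{S3}$$

On $\Pi_0$, substituting $\Delta=\partial H$ gives
$$G(\pi)=2\sum_{j=1}^J\eta_j\{MH_j-(M+1)H_{j-1}+H_{j-M-1}\}.$$
Since $H_i=0$ for $i\le0$, the $J$ forms in braces make a triangular system in $H_1,\dots,H_J$ with nonzero diagonal. Every linear form in these variables is therefore obtained from some $\eta$. Each region contains a block within $\{1,\dots,J\}$, so we can choose $\eta$ such that
$$G(\pi)=-\sum_v\gamma_vz_v,\qquad\pi\in\Pi_0.\tag{S4}$$

**Step 4: The sharp bound.** For each of the finitely many slopes $s$ of $g$, (S3) gives
$$\Psi+(\lambda+\epsilon s)\Phi=-2R+\epsilon(G+s\Phi).\tag{S5}$$
Choose $\epsilon>0$ so small that $|\epsilon\eta_j|\le\delta$ for all $j$, that $\lambda+\epsilon s>0$ for all $s$, and that (S5) is negative, for all $s$, at each vertex of $\Pi$ outside $\Pi_0$. This is possible because $R>0$ at those vertices.

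Since (S5) vanishes at $\pi^*$, its maximum over $\Pi$ is attained on $\Pi_0$. There it equals $\epsilon(sz_b-\sum_v\gamma_vz_v)$, by (S4). Fix $t\in I$, and let $s$ be the slope of a piece of $g$ containing $t$. Convexity of $g$ gives
$$\Psi(\pi)+(\lambda+\epsilon s)\Phi(\pi)\le\epsilon\{st-g(t)\},\qquad\pi\in\Pi.\tag{S6}$$
If $z$ attains $g(t)$, then $\Phi(\pi^z)=t$ and $\Psi(\pi^z)=-\lambda t-\epsilon g(t)$. By (S6), no table with $\Phi=t$ has a larger $\Psi$, and no table with at least this $\Psi$ has $\Phi>t$.

Let $p_0$ be the FNA of $\pi^*/Z$, and put $\kappa_1=\lambda/(Z\sigma_0\sigma_1)$ and $\kappa_2=\epsilon/(Z\sigma_0\sigma_1)$. This proves (b), except for positivity.

**Step 5: Positivity and stochastic dominance.** We use the identity
$$\mathrm{Cov}(Y^0,Y^1)=\tfrac12\mathbb E\{(Y^0-\tilde Y^0)(Y^1-\tilde Y^1)\},$$
where $(\tilde Y^0,\tilde Y^1)$ is an independent copy. Two distinct spare cells give a product of at least 1, and any two cells give a product of at least $-K^2$. There are $2h-1\ge3$ spare cells. By the decomposition of $\pi^z$ in Step 2,
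$$Z^2\,\mathrm{Cov}(Y^0,Y^1)\ge B^2-K^2\{(2h-1)BW+W^2\}>0,$$
because $W\le B=K^3W$ and $2h<K$. Thus $r(t)>0$.

Under $\pi^*/Z$,
$$F_0(y)-F_1(y)=\mathbb P(Y^0\le y<Y^1)-\mathbb P(Y^1\le y<Y^0).$$
At most one cell of positive mass contributes to the second term. It has the form $(k,k)$ with $M\le k\le(2h-2)M$, and its mass is at most $W$. If $k'$ is the largest multiple of $M$ strictly below $k$, the spare cell $(k',k'+M+1)$ contributes mass at least $B$ to the first term. Hence $F_1\le F_0$, proving (a).

**Step 6: Computation.** For rational data, $\pi^*$ is explicit and $\eta$ solves a rational linear system of polynomial size. Let $Q$ be a common denominator of the lengths. By the integrality of transportation polytopes, the vertices of $\Pi$ have entries in $Q^{-1}\mathbb Z$. Thus $R\ge1/Q$ at every vertex outside $\Pi_0$.

The slopes of $g$ are difference quotients between vertices of $\mathcal Z$, so they have polynomial bit length. Hence $|G+s\Phi|$ has a computable upper bound of polynomial bit length, and we can take $\epsilon=2^{-L}$ with $L$ polynomial in the input length. This proves (c). $\square$

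### S2.2. Proof of Proposition 1

Call $(n,w,h)$ *attainable* if a network with value function $q_{2^n}$ fits in $w\times h$. Take such a network as the arm. Start with a single edge, drawn in $1\times2h$, as the center. Form the bridge $d$ times, each time using the previous result as the center, and then apply Lemma S2(a). By Lemmas S1 and S2,
$$\big(d(n+1),\ \ 2h+2d,\ \ 2d(w+1)+3\big)\tag{S7}$$
is attainable. If $w\ge1000$ and $1\le d\le h/100$, its area is at most
$$2.02h\cdot d(2w+5)\le4.1\,dwh.\tag{S8}$$

The triple $(n_0,w_0,h_0)=(1,1000,1000)$ is attainable, by one bridge of single edges. Define $(n_{i+1},w_{i+1},h_{i+1})$ by (S7) with $d=d_i=\lfloor h_i/100\rfloor$, and let $\Gamma_i=w_ih_i$. By (S8),
$$\Gamma_i/n_i\le10^6\cdot4.1^i.$$
Also, $w_{i+1}\ge h_i$ and $h_{i+1}\ge h_iw_i/100$. The numbers $\beta_i=\log_{10}(h_i/100)$ therefore satisfy $\beta_0=1$, $\beta_1\ge2$ and $\beta_{i+1}\ge\beta_i+\beta_{i-1}$. It follows that $\beta_i\ge1.61^i$. Since $1.61^3>4.1$,
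$$\Gamma_i/n_i\le10^6(\log_{10}\Gamma_i)^3.\tag{S9}$$

Given $\Gamma\ge10^6$, choose $i$ with $\Gamma_i\le\Gamma<\Gamma_{i+1}$, and put $d=\lfloor\Gamma/(4.1\Gamma_i)\rfloor$. By (S8), $d<d_i$. If $d=0$, use the $i$th network. Otherwise apply (S7) to it with this $d$. In both cases the area is at most $\Gamma$, and the exponent $n$ is at least $\Gamma n_i/(8.2\Gamma_i)$. The claim follows from (S9). $\square$

### S2.3. Proof of Theorem 2 and Corollary 1

*Lower bound.* Apply Proposition 1 with $\Gamma=K/12$, and then Theorem 1. The construction uses $4h(2w+1)\le12wh\le K$ values, and we give any remaining values probability zero. The graph of $U$ on $r>0$ contains an invertible affine image of the graph of $q_m$. It therefore has at least $m\ge2^{cK/(\log K)^3}$ distinct slopes. Corollary 1 follows by applying Lemma S3 to this curve.

*Upper bound.* At a kink $r$, choose a slope $-\gamma$ strictly between the two one-sided slopes, so that $\gamma>0$. Every coupling satisfies
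$$\mathrm{FNA}+\gamma\rho\le U(\rho)+\gamma\rho\le U(r)+\gamma r.$$
Equality is attained, and it requires $\rho=r$. Choose a maximizing vertex of the polytope of couplings. Different kinks give different vertices.

Suppose that this vertex has positive mass at $(y_i,y_j)$ and $(y_{i'},y_{j'})$, where $i<i'$ and $j>j'$. Moving a little mass from these cells to $(y_i,y_{j'})$ and $(y_{i'},y_j)$ preserves the marginals and strictly increases $\rho$. If both original cells are harmed, then $j'<j<i<i'$, and both new cells are harmed. If neither is harmed, then $i<i'\le j'<j$, and neither new cell is harmed. Either case contradicts optimality.

The support is therefore a union of two chains in the coordinatewise order, one harmed and one unharmed. Each chain is a subset of a monotone lattice path with $2K-1$ cells, so there are at most $\binom{2K-2}{K-1}2^{2K-1}\le2^{4K-3}$ chains. A vertex is determined by its support. Hence there are at most $2^{8K-6}$ kinks, and at most $2^{8K}$ pieces. $\square$

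### S2.4. Proof of Theorem 3

Start from the marginals for $q_m$ in Section S2.3. Add uniform noise on $[-\zeta,\zeta]$ to each, where $0<\zeta<1/4$. This gives histograms and preserves stochastic dominance. All bins, from both arms, are disjoint.

Rounding to bin centers maps the couplings of the histograms onto the couplings of the discrete marginals. It preserves FNA exactly, and changes the correlation by an amount that tends to zero uniformly as $\zeta\to0$.

Let $r_\zeta(t)$ be the largest correlation of a coupling of the histograms with $\mathrm{FNA}=p_0+t/Z$. It is attained by weak compactness, since the harm indicator is continuous on the product of the supports. Mixing couplings shows that $r_\zeta$ is concave, and hence continuous on $(0,m)$. By Theorem 1(b), $r_\zeta\to r$ uniformly on $[0,m]$.

For small $\zeta$, therefore, $r_\zeta$ is positive on $[0,m]$ and $r_\zeta(0)>r_\zeta(1/2)$. By concavity, $r_\zeta$ is strictly decreasing at all feasible $t\ge1/2$. The sensitivity curve of the histograms thus satisfies
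$$U\{r_\zeta(t)\}=p_0+t/Z,\qquad1/2\le t\le m.$$

Put $\phi(t)=r_0-\kappa_1t-\kappa_2(t^2+1/8)$. The difference $r(t)-\phi(t)$ equals $\kappa_2/8$ at the integers and $-\kappa_2/8$ midway between them. For small $\zeta$, the signs of $r_\zeta-\phi$ therefore alternate at $t=1/2,1,\dots,m-1/2$. In each of the $2m-2$ intervening intervals, take the first zero of $r_\zeta-\phi$.

Let $P$ be as in the theorem, and write
$$P(y,p_0+t/Z)=\{y-\phi(t)\}^kP_1(y,t),$$
where $k\ge0$ and $y-\phi(t)$ does not divide $P_1$. Then $P_1\{r_\zeta(t),t\}=0$ at every $t\in[1/2,m]$ with $r_\zeta(t)\ne\phi(t)$. Each selected zero is a limit of such points. The nonzero polynomial $P_1\{\phi(t),t\}$ thus has at least $2m-2$ roots, while its degree is at most $2\deg P$. Hence $\deg P\ge m-1$, which proves the theorem after decreasing $c$. $\square$

### S2.5. Proof of Theorem 4

*(a)* Each nonconstant piece of $U$ is the image of a face of the transportation polytope, so it is parallel to the image of an edge. An edge direction has alternating entries $\pm1$ on a cycle, with at most $K$ entries of each sign. Along this direction, FNA changes by an integer of absolute value at most $K$, and $\mathbb E(Y^0Y^1)$ by an integer of absolute value at most $K^3$. There are thus at most $K^4$ negative slopes, besides a possible constant piece.

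*(b)* We use Theorem 1 and Section 1.1 of Gajjar and Radhakrishnan (2019). For all large $n$, they construct a planar directed acyclic graph with at most $n$ vertices and with terminals $a,b$ on a common face. Its edge weights are affine in a parameter $x$, and the length of its shortest $a$–$b$ path has at least $n^{c\log n}$ linear pieces.

Remove the vertices that lie on no $a$–$b$ path, and rescale $x$ so that all kinks lie in $(0,1)$. Number the vertices in a topological order. Add to each edge weight a large constant times the increase in this number along the edge. All weights become positive on $[0,1]$, and all $a$–$b$ paths change by the same amount. Give each reversed edge a constant length exceeding the sum of all forward weights on $[0,1]$.

We obtain a network whose directed distance $\mathrm{dist}(x)$ from $a$ to $b$ has at least $n^{c\log n}$ pieces. For $t\ge0$, some $z\in\mathcal Z$ has $z_b=t$ exactly when $t\le\mathrm{dist}(x)$. Necessity follows by summing along a shortest path, and sufficiency by scaling the vector of distances from $a$.

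This network fits in an $O(n)\times O(n)$ grid. To see this, add edges, including $ab$, to make the graph planar and 2-connected. Such a graph has a visibility representation in a grid of that size, with $a$ lowest and $b$ highest (Tamassia and Tollis, 1986). In it, nodes are disjoint horizontal segments, and edges are nonoverlapping vertical segments that meet only their endpoint nodes. Assign each vertical segment to one of its endpoints, extend $a$ and $b$ across their rows, and absorb the unused points into adjacent regions. We can therefore take $n$ of order $\sqrt K$.

Apply Steps 1–3 of Section S2.1 with $\epsilon=0$. In place of the masses $B$, put a nonnegative extra mass, affine in $x$, on one spare cell so that $Z$ is constant. Then $\pi^*(x)$ and its marginals $p^0(x),p^1(x)$ are affine in $x$. Let $p_0(x)$ and $\theta_0(x)$ be the FNA and the cross moment of $\pi^*(x)/Z$, which are also affine. For $0\le x\le1$ and $t\ge0$, define
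$$v(x,t)=Z\big[V_K\{p^0(x),p^1(x),\theta_0(x)-\lambda t/Z\}-p_0(x)\big]-t.$$
This is the maximum of $\Phi-t$ subject to $\Psi\ge-\lambda t$, a feasible linear program with right-hand side affine in $(x,t)$. Hence $v$ is continuous and piecewise affine. By (S3),
$$\lambda(\Phi-t)=-(\Psi+\lambda t)-2R.$$
Thus $v\le0$, with equality exactly when some table in $\Pi_0$ has $\Phi=t$. By Step 2, this happens exactly when $t\le\mathrm{dist}(x)$.

Each segment of the graph of $\mathrm{dist}$ therefore shares a subsegment with a two-dimensional region on which $v$ is a nonzero affine function. That function vanishes on the line through the segment. These lines are distinct because $\mathrm{dist}$ is concave. So the restriction of $V_K$ to this two-parameter family has at least $K^{c\log K}$ distinct affine pieces. Lemma S3 gives $D\log S\ge c(\log K)^2$. $\square$

### S2.6. Proof of Theorem 5

Given positive integers $\alpha_1,\dots,\alpha_n$ and an integer $\beta$, it is #P-hard to compute
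$$\mathcal N=\#\{e\in\{-1,1\}^n:e^\top\alpha\le\beta\}.$$
This is the problem of counting knapsack solutions, after a change of variables; see Dyer and Frieze (1988). We compare two perturbed doubling networks, adapting the idea behind the NP-hardness results of Disser and Skutella (2019).

Let $d_1,\dots,d_n$ be positive integers with $d_i\ge\sum_{j<i}d_j$. We first construct value functions $g_i$ on $[0,2^i]$ whose slopes on the unit intervals are the $2^i$ numbers $\sum_{j\le i}\pm d_j$, in increasing order. Start with $g_0=0$ on $[0,1]$.

Given $g_{i-1}$, the function $f(t)=g_{i-1}(t)-d_it$ is nonincreasing. Rescale it to have domain $[0,1]$ and Lipschitz constant at most 2. Apply Lemma S1 with $m=1$, subtract the linear term $4q_1(t/2)=2t$, and undo the scaling. The result is
$$g_i(t)=f\{\min(t,2^i-t)\}.$$
Its slopes are those of $f$ and their negatives, as required. By Lemma S2, the final network fits in an $O(n)\times O(n)$ grid. Its data have polynomial bit length.

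Put $\Omega=\sum_i\alpha_i+|\beta|+1$. Build one such network with $d_i=2^i\Omega+\alpha_i$. Build another with $d_i=2^i\Omega$, and add $\beta t$ to its value function. Their slopes are
$$s_e=\Omega\sum_i2^ie_i+e^\top\alpha,\qquad s'_e=\Omega\sum_i2^ie_i+\beta.$$
Identify the sink of the first network with the source of the second, and stack their layouts. The value function $g$ of the combined network is the infimal convolution of the two value functions. Its domain is $[0,T]$ with $T=2^{n+1}$, and its slopes on the unit intervals are all the $s_e$ and $s'_e$ in increasing order.

Distinct numbers $\Omega\sum_i2^ie_i$ differ by at least $4\Omega$, whereas the perturbations have absolute value at most $\Omega$. Let $j(e)$ be the rank of $\sum_i2^ie_i$. Then $s_e$ and $s'_e$ occupy positions $2j(e)-1$ and $2j(e)$, in some order. The $k$th unit interval has $\int t\,dt=k-1/2$, so
$$\mathcal I(\beta):=\int_0^Ttg'(t)\,dt=\sum_e\Big[\{2j(e)-1\}(s_e+s'_e)+\tfrac12|e^\top\alpha-\beta|\Big].$$
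The same formula holds for $\beta+1$, with $\Omega$ unchanged. Subtracting gives
$$\mathcal I(\beta+1)-\mathcal I(\beta)=4^n-2^{n-1}+\mathcal N.\tag{S10}$$

Now apply Theorem 1 to $g$. Changing variables and using $g(T)-g(0)=2^n\beta$,
$$\begin{aligned}\int_{r(T)}^{r(0)}U(r)\,dr&=\int_0^T\Big(p_0+\frac tZ\Big)\{\kappa_1+\kappa_2g'(t)\}\,dt\\&=\kappa_1\Big(p_0T+\frac{T^2}{2Z}\Big)+2^n\beta\kappa_2p_0+\frac{\kappa_2}Z\,\mathcal I(\beta).\end{aligned}$$
By Theorem 1(c), the coefficients and the limits of integration can be computed to polynomially many bits in polynomial time, since $\sigma_0\sigma_1$ is the square root of a known rational number. Moreover, $|\log(Z/\kappa_2)|$ is polynomially bounded.

Choose rational $r_1<r_2$ inside $[r(T),r(0)]$ and within $2^{-L}$ of its respective endpoints. Since $0\le U\le1$ and $r_2-r_1\le1$, an approximation of (2) to within $2^{-L}$ gives the integral above to within $3\cdot2^{-L}$. For a polynomially large $L$, this determines $\mathcal I(\beta)\in\frac12\mathbb Z$ exactly. Repeating the computation for $\beta+1$ and using (S10) yields $\mathcal N$. The marginals in both computations satisfy $F_1\le F_0$, by Theorem 1(a). $\square$
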